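\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{The Query Complexity of Pure-Strategy Nash Equilibria in Multi-Party Policy Competition: Lower Bounds and the Limits of Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Lu, Chen and Hung (2025) studied two parties that choose policies from the Euclidean unit ball and win with a probability affine in the voters' total utility. They found an $\eps$-approximate pure-strategy Nash equilibrium ($\eps$-PSNE) on a grid of $O(1/\eps)$ policies per party, and asked about competition among more parties. We study how far such a search can be improved when their affine rule is extended to $m$ parties and the policy domain is a compact convex subset of the ball, accessed through a linear optimization oracle. A PSNE always exists, and for fixed $m$ an adaptive grid finds an $\eps$-PSNE with $O(\eps^{-1/2})$ queries. For two parties, $O(\log^2(1/\eps))$ queries suffice. Our main results are lower bounds for randomized algorithms. Three parties on three issues already require $\Omega(\eps^{-1/12})$ queries. For every fixed $m\geq 10$, $m$ parties on $m$ issues require $\eps^{-1/2}/\log^{O(1)}(1/\eps)$ queries, so the adaptive grid is then optimal up to logarithmic factors. Both lower bounds hold for known voter preferences and for domains within any fixed positive distance of the ball.
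\end{abstract}

\section{Introduction and Motivation}
\label{sec:intro}

A party that cares about the policy to be enacted must weigh what its supporters want against what can win an election~\cite{Wit83,Cal85}. Lin, Lu and Chen~\cite{LLC21} modeled this tension by a game in which a party's chance of winning grows with the utility that its candidate gives the whole electorate, while its payoff is the expected utility of its own supporters. Lin, Lu, Chen and Hung~\cite{LLCH25} replaced the candidates by policy vectors, which voters evaluate by inner products. For two parties, an affine winning probability and policies in the unit ball, they proved that a pure-strategy Nash equilibrium (PSNE) exists. They also computed an $\eps$-approximate one, an $\eps$-PSNE, from a grid of $O(1/\eps)$ policies per party.

Two features of that setting are special. There are only two parties, and the extension to more is posed as a future direction in~\cite{LLCH25}. Moreover, the feasible policies form an exact ball. Budgets and other constraints give less regular sets, which may be known only through a procedure that returns the best feasible policy for a given objective. This leads to our question. Must one examine $(1/\eps)^{\Omega(1)}$ policies, as a grid search does, or is a number polynomial in $\log(1/\eps)$ always enough?

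\subsection{Our Contributions}

We consider $m$ parties under the symmetric extension of the affine rule of~\cite{LLCH25}. They share a compact convex domain $S$ inside the unit ball $\ball\subset\R^k$. The voters' preferences are known, and a \emph{query} returns a maximizer over $S$ of a linear function. On the ball, the grid policies of~\cite{LLCH25} are answers to such queries. We prove the following.

\begin{itemize}
\item A PSNE always exists, and $O(m^{3/2}\eps^{-1/2})$ queries suffice to find an $\eps$-PSNE. For $m=2$, $O(\log^2(1/\eps))$ queries suffice (Theorems~\ref{thm:exist}--\ref{thm:two}).
\item For every fixed $m\geq3$ and $k=m$, every randomized algorithm needs $\Omega(\eps^{-1/12})$ queries (Theorem~\ref{thm:three}). Thus the polylogarithmic bound fails as soon as a third party enters.
\item For every fixed $m\geq10$ and $k=m$, every randomized algorithm needs $\eps^{-1/2}/\log^{O(1)}(1/\eps)$ queries (Theorem~\ref{thm:ten}). For these $m$, a grid can be thinned to about $\eps^{-1/2}$ policies, and no method achieves a smaller exponent.
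\end{itemize}

The lower bounds hold under the promise $(1-\eta)\ball\subseteq S\subseteq\ball$, for any fixed $\eta\in(0,1/10]$. Their constants depend on $m$ and $\eta$. All our bounds count queries rather than running time. The lower bounds do not apply to the exact ball, about which nothing has to be learned. For $3\leq m\leq9$ we do not determine the exponent.

\paragraph{Organization of this paper.} Sect.~\ref{subsec:related} discusses earlier work, and Sect.~\ref{sec:model} defines the game and the oracle. Existence and the upper bounds are proved in Sect.~\ref{sec:upper}. Sect.~\ref{sec:domains} builds the domains used in the two lower bounds, which follow in Sect.~\ref{sec:three} and~\ref{sec:ten}. Sect.~\ref{sec:end} lists open questions.

\subsection{Related work}
\label{subsec:related}

\paragraph{On competition between parties.} The closest work is~\cite{LLCH25}, which gives no complexity lower bound. With finitely many candidates and three or more parties, a PSNE may fail to exist, and deciding existence is {\sf NP}-complete when the number of parties is part of the input~\cite{LLCH23}. In our setting the number of parties is constant and a PSNE always exists. Our existence proof is the usual quasi-concavity argument for policy-motivated candidates; see~\cite{Dug06} for a survey of such models. We know of no earlier query lower bound for policy competition.

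\paragraph{On the query complexity of equilibria.} Query lower bounds are known for Brouwer fixed points~\cite{HPV89}, games with many players~\cite{Bab16}, and two-dimensional min-max problems~\cite{KPSZ26}. In envy-free cake cutting, polylogarithmic and polynomial complexity both occur, depending on the number of agents and their valuations~\cite{DQS12,HR23}. Those lower bounds choose the map, the payoffs or the valuations adversarially. Here the payoffs are fixed, known quadratic functions, and only one convex set common to all players is unknown.

\paragraph{On the techniques.} Our adaptive grid is the sandwich method for convex functions~\cite{Rote92}. The three-party bound hides a random chain, in the manner of Aldous~\cite{Ald83}, inside two crossing curves. Computational problems about crossing curves were studied by Adler, Daskalakis and Demaine~\cite{ADD16}. The ten-party bound starts from an integer-flow analogue of the Tseitin search problem, and Lemma~\ref{lem:flow} adapts the path-adding argument of G\"o\"os and Pitassi~\cite{GP18}. Drawing paths as a planar vector field goes back to~\cite{HPV89,CD09}. We evaluate our field by the shifted grids of Kolmogorov's superposition theorem~\cite{Kol57}, and let correct evaluations outweigh faulty ones as in~\cite{DGP09}.

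\section{The Model and Preliminaries}
\label{sec:model}

\subsection{The Winning Probabilities and the Payoffs}

The voters are partitioned into the supporters of $m\geq2$ parties. Let $Q_i\in\R^k$ be the sum of the preference vectors of the supporters of party~$i$, with $\|Q_i\|\leq1$, and let $Q=\sum_iQ_i$. Party~$i$ chooses a policy $\bz_i$ from a nonempty compact convex set $S\subseteq\ball$. Write $\bar\bz_{-i}=\frac1{m-1}\sum_{j\neq i}\bz_j$. The winning probability and the payoff of party~$i$ are
\begin{equation}\label{eq:game}
p_i=\frac1m+\frac1{2m^2}(\bz_i-\bar\bz_{-i})^\top Q,
\qquad
R_i=\sum_{j=1}^m p_j\,\bz_j^\top Q_i .
\end{equation}
The $p_i$ are nonnegative and sum to one. Every symmetric rule that is affine in the total utilities $\bz_j^\top Q$ has this form with some coefficient, and $1/(2m^2)$ is the largest coefficient that our normalization allows. For $m=2$ and $S=\ball$, this is the game of~\cite{LLCH25}. A profile is an \emph{$\eps$-PSNE} if no party can gain more than $\eps$ by changing its policy. We assume $0<\eps\leq1/2$.

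\begin{lem}\label{lem:gain}
Let $X_i=(\bz_i-\bar\bz_{-i})^\top Q_i$. Then $R_i-p_iX_i$ does not depend on $\bz_i$.
\end{lem}
\begin{proof}
We have $R_i-p_iX_i=\bar\bz_{-i}^\top Q_i+\sum_{j\neq i}p_j(\bz_j-\bar\bz_{-i})^\top Q_i$. The coefficients of the $p_j$ in this sum add up to zero. Hence the probabilities enter only through the differences $p_j-p_l=(\bz_j-\bz_l)^\top Q/(2m(m-1))$ with $j,l\neq i$.
\end{proof}

\subsection{The Oracle}

An algorithm is given $Q_1,\dots,Q_m$ and $\eps$. A query is a vector $\bv\in\R^k$, and the answer is a maximizer of $\bv^\top\bz$ over $S$. The algorithm must output an $\eps$-PSNE, with probability at least $2/3$ if it is randomized, however the oracle breaks ties. We count queries in the worst case and allow arbitrary computation between them.

\paragraph{Remark.} Suppose that $k$ is fixed and $\frac12\ball\subseteq S\subseteq\ball$. The ellipsoid method simulates weak membership, separation and projection oracles of accuracy $\eps^{O(1)}$ with $\log^{O(1)}(1/\eps)$ of our queries~\cite{GLS88}. Up to logarithmic factors, our lower bounds therefore also cover algorithms that work with those oracles.

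\medskip
We write $\bu[i]$ for the $i$th coordinate of $\bu$, and use the following form of the first-order condition.

\begin{defn}
Let $I$ be a compact interval and $E$ a real number. A point $t\in I$ is \emph{$\delta$-stationary for $E$} if $E>\delta$ implies $t=\max I$, and $E<-\delta$ implies $t=\min I$.
\end{defn}

\section{The Existence of PSNE and Upper Bounds}
\label{sec:upper}

\begin{thm}\label{thm:exist}
The game~\eqref{eq:game} has a PSNE on every nonempty compact convex domain $S\subseteq\ball$.
\end{thm}
\begin{proof}
Fix the other policies and consider the best responses of party~$i$ that satisfy $X_i\geq0$. The choice $\bz_i=\bar\bz_{-i}$ shows that $\max p_iX_i\geq0$. If this maximum is positive, these responses are the maximizers of the concave function $\log p_i+\log X_i$. If it is zero, they are all the policies with $X_i\geq0$. In both cases they form a nonempty convex set. The correspondence has a closed graph, so Kakutani's fixed point theorem applies.
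\end{proof}

\subsection{An Adaptive Grid for Any Number of Parties}

For $\lambda\in[0,1]$ let $\bv_i(\lambda)=(1-\lambda)Q_i+\lambda Q$. Let $\by_i(\lambda)$ be the oracle's answer to this query, and let $g_i(\lambda)=\by_i(\lambda)^\top(Q-Q_i)$.

\begin{algorithm}[ht]
\caption{\texttt{Adaptive-Grid}}
\begin{algorithmic}[1]
\FOR{each party $i$}
\STATE Start with the single interval $[0,1]$, and query $\bv_i(0)$ and $\bv_i(1)$.
\WHILE{some interval $[\lambda,\lambda']$ has $(\lambda'-\lambda)(g_i(\lambda')-g_i(\lambda))>\eps/2$}
\STATE Halve this interval and query $\bv_i$ at its midpoint.
\ENDWHILE
\ENDFOR
\STATE Return a PSNE of the game whose domain is the convex hull $P$ of all answers.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:grid}
\texttt{Adaptive-Grid} finds an $\eps$-PSNE with $O(m^{3/2}\eps^{-1/2})$ queries.
\end{thm}
\begin{proof}
The number $g_i(\lambda)$ is a subgradient at $\lambda$ of the convex function $H(\lambda)=\max_{\bz\in S}\bv_i(\lambda)^\top\bz$. So $g_i$ is nondecreasing, and $|g_i|\leq m$. Hence at most $\min\{2^j,4m2^{-j}/\eps\}$ intervals of length $2^{-j}$ are halved. Summing over $j$ gives $O(\sqrt{m/\eps})$ queries per party.

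For $\nu$ in a final interval $[\lambda,\lambda']$, convexity gives
\[
H(\nu)\leq H(\lambda)+(\nu-\lambda)g_i(\lambda')\leq \bv_i(\nu)^\top\by_i(\lambda)+\eps/2 .
\]
Let $\bz\in S$ be a deviation of party~$i$. By the minimax theorem, some $\bz'\in P$ satisfies both $(\bz-\bz')^\top Q_i\leq\eps/2$ and $(\bz-\bz')^\top Q\leq\eps/2$. Let $(p,X)$ and $(p',X')$ be the values of $(p_i,X_i)$ after deviating to $\bz$ and to $\bz'$. If $X\leq0$, then $\bz$ is not profitable, because $p_iX_i\geq0$ at a PSNE on $P$. Otherwise $0<X\leq2$, and $pX\leq p'X+\eps/8\leq p'X'+\eps$. Since $\bz'$ is not profitable, $\bz$ gains at most $\eps$.
\end{proof}

\subsection{Bisection for Two Parties}

\begin{thm}\label{thm:two}
For $m=2$, an $\eps$-PSNE can be found deterministically with $O(\log^2(1/\eps))$ queries.
\end{thm}
\begin{proof}
Let $N=\lceil20/\eps\rceil$. Let $\tilde\by_i:[0,1]\to S$ interpolate linearly between the answers $\by_i(l/N)$, $0\leq l\leq N$, which we request only when needed. Both parties use the same answer at $\lambda=1$. The point $\tilde\by_i(\lambda)$ maximizes $\bv_i(\lambda)^\top\bz$ over $S$ up to $2/N$.

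For $\lambda<\lambda'$, the affine function $\nu\mapsto\bv_i(\nu)^\top(\by_i(\lambda')-\by_i(\lambda))$ is nonpositive at $\lambda$ and nonnegative at $\lambda'$. It is therefore nonpositive at $0$ and nonnegative at $1$. Thus $\tilde\by_i^\top Q_i$ is nonincreasing, while $\tilde\by_i^\top Q$ and $\tilde\by_i^\top Q_{3-i}$ are nondecreasing. The two paths end at the same point, so every profile $(\tilde\by_1(\lambda_1),\tilde\by_2(\lambda_2))$ has $X_1,X_2\in[0,2]$. Consequently $p_i=\frac12+\frac18(X_i-X_{3-i})\in[\frac14,\frac34]$.

Put $f_i(\lambda_1,\lambda_2)=(1-\lambda_i)X_i/8-\lambda_ip_i$. This function is $O(N)$-Lipschitz, nonnegative at $\lambda_i=0$ and negative at $\lambda_i=1$. Its slope in $\lambda_i$ is at most $-1/4$. So $f_1$ has a unique root $\lambda_1(\lambda_2)$, which is $O(N)$-Lipschitz in $\lambda_2$. Binary search finds the grid cell of this root, and hence the root, with $O(\log N)$ queries. Then $O(\log N)$ bisection steps on the $O(N^2)$-Lipschitz function $f_2(\lambda_1(\lambda_2),\lambda_2)$ give a profile with $|f_1|,|f_2|\leq1/N$.

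Suppose a deviation from this profile changes $p_i$ by $\Delta p$ and $X_i$ by $\Delta X$. The identity
\[
p_iQ_i+\tfrac18X_iQ=(p_i+\tfrac18X_i)\,\bv_i(\lambda_i)+f_i\,(Q-Q_i)
\]
gives $p_i\Delta X+X_i\Delta p\leq4/N$. The gain is this quantity plus $\Delta p\,\Delta X$. If both changes are negative, there is no gain. If both are positive, then $\Delta p\,\Delta X\leq\Delta X\leq16/N$. Otherwise $\Delta p\,\Delta X\leq0$. So the gain is at most $20/N\leq\eps$.
\end{proof}

\section{Hiding Information in a Nearly Round Domain}
\label{sec:domains}

By Lemma~\ref{lem:gain}, a party cares about two features of its policy: the utility of its supporters and the total utility. With three or more parties, these do not determine how the remaining utility is divided among the opponents. We use this division to send signals. We give each party a short curve of attractive policies, called a track, along which the division varies as we please. Since one query in a sideways direction could reveal global information about a track, we also surround it with a known set, called a shield.

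For the rest of the paper, fix $m\geq3$ and $\eta\in(0,1/10]$, and let $k=m$. All implicit constants depend only on $m$ and $\eta$. Put
\[
\mu=m-1,\qquad b=\frac1{2\mu},\qquad r=\frac{b}{2\mu}=\frac1{4\mu^2},\qquad \kappa=\frac r{8m},\qquad \tau=\frac{\eta b}{100}.
\]
Let $M$ be the symmetric matrix that multiplies the all-ones vector $\one$ by $\tau/\sqrt m$, and multiplies $\one^\perp$ by $b\sqrt{m/\mu}/(1-\eta/2)$. We always use the preferences $Q_i=M\be_i$, which have norm at most~$1$. They satisfy $Q_i^\top Q>0$, so they are consensus-reachable in the sense of~\cite{LLCH25}.

We represent a policy $\bz$ by its utility vector $\bu=M\bz$. Then $\bu[i]=\bz^\top Q_i$ and $\one^\top\bu=\bz^\top Q$. Queries remain linear optimizations, and the ball becomes an ellipsoid $\mathcal E=M\ball$. By the Cauchy--Schwarz inequality, all $\bu\in\mathcal E$ and $i\neq j$ satisfy
\begin{equation}\label{eq:ell}
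|\one^\top\bu|\leq\tau,\qquad |\bu[i]|\leq\frac b{1-\eta/2}+\tau,\qquad \bu[i]+\bu[j]\leq\frac{\sqrt2\,b}{1-\eta/2}+\tau\leq1.5\,b .
\end{equation}

Let $\ba_i=(\one-\be_i)/\mu$, $\bc_i=\be_i-\ba_i$, and $\mathcal W_i=\{\bw:\bw[i]=0,\ \one^\top\bw=0\}$. Every $\bu$ is uniquely $t\ba_i+h\bc_i+\bw$ with $\bw\in\mathcal W_i$, where $t=\one^\top\bu$ and $h=\bu[i]$. The points $b\bc_i$ lie in $(1-\eta/2)\mathcal E$. Fix $\rho_0\in(0,\tau]$ such that the balls of radius $\rho_0$ around them lie in $\mathcal E$.

\begin{defn}[track]
Let $\Lambda\geq1$. A \emph{$\Lambda$-track} of party~$i$ is a curve
\[
\gamma_i(t)=t\ba_i+h_i(t)\bc_i+\psi_i(t),\qquad t\in I_i,
\]
that stays within distance $\rho_0/2$ of $b\bc_i$. Here $I_i$ is a compact interval, possibly a point, and $\psi_i:I_i\to\mathcal W_i$ is $\Lambda$-Lipschitz. The function $h_i$ is continuously differentiable, $|h_i'|\leq1$, and $h_i(t)+\kappa t^2$ is concave.
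\end{defn}

\begin{defn}[system]
Let $0<\omega\leq\rho_0/10$. A \emph{$(\Lambda,\omega)$-system} gives each party a \emph{public} $\Lambda$-track $\gamma_i^0$ and a \emph{hidden} $\Lambda$-track $\gamma_i$ on the same interval, with $|h_i-h_i^0|\leq\omega^2$ and $\|\psi_i-\psi_i^0\|\leq\omega$. The \emph{shield} of party~$i$ is
\[
\Sigma_i=\{\gamma_i^0(t)-2\omega^2\bc_i+\bw:\ t\in I_i,\ \bw\in\mathcal W_i,\ \|\bw\|\leq2\omega\}.
\]
The \emph{generators} are the points of $(1-\eta)\mathcal E$, of the shields, and of the hidden tracks. Their convex hull is denoted by $K$, and the domain of the system is $S=M^{-1}K$.
\end{defn}

The tracks and the shield of party~$i$ lie within $\rho_0$ of $b\bc_i$. Hence $(1-\eta)\ball\subseteq S\subseteq\ball$. We first show that a query reveals only local information.

\begin{lem}\label{lem:local}
For every query there are intervals $I_i'\subseteq I_i$ of length $O(\Lambda\omega)$, determined by the query and the public tracks, such that a valid answer can be computed from the public tracks and the restrictions $\gamma_i|_{I_i'}$.
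\end{lem}
\begin{proof}
We must maximize a function $\bv^\top\bu$ over the generators. Only the hidden tracks are unknown, and a point $\gamma_i(t)$ can be ignored unless it is strictly better than every point of $\Sigma_i$. Suppose it is. Let $\alpha=\bv^\top\bc_i$, and let $\bv'$ be the orthogonal projection of $\bv$ on $\mathcal W_i$. For every $t'\in I_i$,
\[
\bv^\top\gamma_i^0(t)+|\alpha|\omega^2+\omega\|\bv'\|\ \geq\ \bv^\top\gamma_i(t)\ >\ \bv^\top\gamma_i^0(t')-2\alpha\omega^2+2\omega\|\bv'\| .
\]
Taking $t'=t$ gives $\alpha>0$ and $\|\bv'\|<3\alpha\omega$. Now take for $t'$ the maximizer $t^0$ of the known function $t'\mapsto(\bv^\top\ba_i)t'+\alpha h_i^0(t')$. By strong concavity,
\[
3\alpha\omega^2>\bv^\top\bigl(\gamma_i^0(t^0)-\gamma_i^0(t)\bigr)\geq\alpha\kappa(t-t^0)^2-3\alpha\omega\Lambda|t-t^0| .
\]
Hence $|t-t^0|=O(\Lambda\omega)$.
\end{proof}

Next we show that approximate equilibria stay near the hidden tracks. When each party~$j$ plays $\gamma_j(t_j)$, the derivative of $2m^2R_i$ with respect to $t_i$ is
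\begin{equation}\label{eq:E}
E_i=h_i(t_i)-\frac1\mu\sum_{j\neq i}\gamma_j(t_j)[i]+h_i'(t_i)\Bigl(2m+t_i-\frac1\mu\sum_{j\neq i}t_j\Bigr).
\end{equation}

\begin{lem}\label{lem:robust}
Let $\eps$ be at most a sufficiently small constant. For every $\eps$-PSNE $(\bz_1,\dots,\bz_m)$ on the domain of a $(\Lambda,\omega)$-system, there are $t_i\in I_i$ such that, with $\delta=O(\Lambda\sqrt\eps)$, each $t_i$ is $\delta$-stationary for $E_i$ and satisfies $|t_i-\bz_i^\top Q|\leq\delta$.
\end{lem}
\begin{proof}
Let $\bu_j=M\bz_j$ and fix $i$. Define $X(\bu)=(\bu-\bar\bu_{-i})[i]$ and $Y(\bu)=2m+\one^\top(\bu-\bar\bu_{-i})$. By Lemma~\ref{lem:gain}, $\bu_i$ maximizes $XY$ over $K$ up to $\eps'=2m^2\eps$. By~\eqref{eq:ell}, we have $|X|\leq1$ and $|Y-2m|\leq2\tau$ on $K$.

Comparing $\bu_i$ with a point of the track $\gamma_i$ gives $\bu_i[i]\geq b-2\tau-m\eps\geq0.9b$. The same holds for every party, so~\eqref{eq:ell} gives $\bu_j[i]\leq0.6b$ for $j\neq i$. Therefore $X\geq b/3$ on $\gamma_i$.

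Let $t_i$ maximize $XY$ along $\gamma_i$, and let $X^*,Y^*$ be the values at $\bu^*=\gamma_i(t_i)$. Define the affine function
\[
\Delta(\bu)=Y^*\bigl(X^*-X(\bu)\bigr)+X^*\bigl(Y^*-Y(\bu)\bigr).
\]
We claim that for a constant $C$,
\begin{equation}\label{eq:deficit}
\|\bu-\bu^*\|^2\leq C\Lambda^2\Delta(\bu)\qquad\text{for all }\bu\in K .
\end{equation}
The left side is convex, so it suffices to check the generators.
\begin{enumerate}
\item[(1)] Let $\bu=\gamma_i(t)$. The strongly concave function $Y^*h_i(t)+X^*t$ has the same derivative at $t_i$ as $XY$ has along the track. Hence $\Delta(\bu)\geq\kappa(t-t_i)^2$, while $\|\bu-\bu^*\|=O(\Lambda|t-t_i|)$.
\item[(2)] Let $\bu\in\Sigma_i$ have total utility $t$. Then $\bu[i]\leq h_i(t)-\omega^2$, so $\Delta(\bu)\geq\kappa(t-t_i)^2+\omega^2$. Also $\|\bu-\bu^*\|=O(\Lambda|t-t_i|+\omega)$.
\item[(3)] Any other generator lies in $(1-\eta)\mathcal E$ or within $\rho_0$ of some $b\bc_j$ with $j\neq i$. So $\bu[i]\leq b-\eta b/2+\tau=b-49\tau$, whereas $\bu^*[i]\geq b-\tau$. Hence $\Delta(\bu)\geq\tau$, while $\|\bu-\bu^*\|=O(1)$.
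\end{enumerate}
This proves~\eqref{eq:deficit}. At $\bu_i$ we have $XY\geq X^*Y^*-\eps'>0$. The inequality of arithmetic and geometric means gives $Y^*X+X^*Y\geq2(X^*Y^*-\eps')$ there, that is, $\Delta(\bu_i)\leq2\eps'$. Thus $\|\bu_i-\gamma_i(t_i)\|=O(\Lambda\sqrt\eps)$ for every $i$.

Finally, $t_i$ is $0$-stationary for $X^*+h_i'(t_i)Y^*$. Replacing each $\bu_j$ by $\gamma_j(t_j)$ turns this expression into $E_i$ and changes it by $O(\Lambda\sqrt\eps)$.
\end{proof}

\section{A Polynomial Lower Bound for Three Parties}
\label{sec:three}

We hide the end of a random chain at the only crossing of two plane curves. We then build a domain on which every approximate equilibrium locates this crossing.

\subsection{A Hidden Chain}

Let $D$ be a large even integer. Put $n_0=0$ and $n_1=D$, and let the gaps $n_{l+1}-n_l$ for $1\leq l<D$ be independent and uniform on $\{D+1,\dots,2D\}$. A \emph{probe} at an integer $n$ returns $n_0,\dots,n_{l+1}$ if $n=n_l$ with $1\leq l<D$. Otherwise it returns ``no''.

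\begin{lem}\label{lem:chain}
An algorithm making $T\leq D-2$ probes outputs $n_D$ with probability at most $(T+1)/D$.
\end{lem}
\begin{proof}
We may assume that the algorithm is deterministic, and we count its output as probe $T+1$. Consider a fictitious run in which the $a$th probe is answered truthfully if it lies in $\{n_1,\dots,n_a\}$, and by ``no'' otherwise. In this run the $a$th probe $n$ is a function of $n_0,\dots,n_a$. Conditioned on these values,
\[
\Pr[n=n_l\text{ for some }l>a]=\frac1D\sum_{l>a}\Pr[n-2D\leq n_{l-1}\leq n-D-1]\leq\frac1D,
\]
since $D$ consecutive integers contain at most one point of the chain. If none of these $T+1$ events occurs, the real run equals the fictitious one and does not output $n_D$.
\end{proof}

\subsection{Two Curves with a Single Crossing}

Put $N=2D^2$ and $P_l=10n_l$, and note that $n_D\leq N-D$. We first define two public curves $A^0,B^0:[-1,N]\to\R^2$. Let $A^0(x)=(10x,-3)$, and let $B^0(y)=(10y,3)$ for $y\geq1$. On $[-1,1]$, the curve $B^0$ runs at constant speed along the polygonal path
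\[
(-10,-5),\ (P_1-1,-5),\ (P_1-1,1),\ (2,1),\ (2,3),\ (10,3).
\]
For $1\leq l<D$, \emph{detour $l$} is the mushroom-shaped polygonal path
\begin{gather*}
(P_l-2,-3),\ (P_l-2,-1),\ (P_{l-1}+1,-1),\ (P_{l-1}+1,5),\\
(P_{l+1}-1,5),\ (P_{l+1}-1,-1),\ (P_l+2,-1),\ (P_l+2,-3).
\end{gather*}
The curve $A$ equals $A^0$, except that for odd $l$ it follows detour $l$ while $|x-n_l|\leq1/5$. The curve $B$ equals $B^0$, except that for even $l$ with $0<l<D$ it follows the reflection of detour $l$ in the horizontal axis while $|y-n_l|\leq1/5$.

We choose the timing of the detours so that
\begin{equation}\label{eq:mean}
\int(-3,1)\cdot(A-A^0)\,dx=0\qquad\text{and}\qquad\int(-3,-1)\cdot(B-B^0)\,dy=0
\end{equation}
over each detour. By reflection it suffices to treat $A$. It moves at constant speed for a tenth of the available time, and spends the rest pausing at the two corners of height~$5$. The integrand has absolute value at most $61D$. It is at least $29D$ at the left corner and at most $-29D$ at the right corner. By continuity, some division of the pause gives~\eqref{eq:mean}. We fix one that depends only on $n_{l-1},n_l,n_{l+1}$. Both curves are then $O(D)$-Lipschitz and within $O(D)$ of their public versions.

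Define $F_i(x,y)=F_{i1}(x)+F_{i2}(y)$ for $i=1,2$, where
\begin{align*}
F_{11}&=A[2]-A[1], & F_{12}&=B[1]-B[2],\\
F_{21}&=A[1]+A[2], & F_{22}&=-B[1]-B[2].
\end{align*}

\begin{lem}\label{lem:cross}
If $x,y\in[-1,N]$ are $\frac12$-stationary for $F_1(x,y)$ and $F_2(x,y)$, respectively, then $|y-n_D|<1/5$.
\end{lem}
\begin{proof}
Everywhere, $-5\leq F_{12}\leq10N-3$ and $-13\leq F_{21}\leq10N-3$. So $F_1\geq2$ at $x=-1$ and $F_1\leq-6$ at $x=N$. Likewise $F_2\geq2$ at $y=-1$ and $F_2\leq-6$ at $y=N$. Hence $x$ and $y$ are interior points. It follows that $|F_1|,|F_2|\leq1/2$, and so $\|A(x)-B(y)\|_\infty\leq1/2$.

Both curves consist of axis-parallel segments with integer endpoints. Two such segments at $\ell_\infty$-distance less than $1$ intersect, so it remains to find all intersections. The horizontal segments of $A$ have heights $-3,-1,5$, and those of $B$ have heights $3,1,-5$. The vertical segments are of the following forms:
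\begin{align*}
A:&\quad\{P_l\pm2\}\times[-3,-1]\ \ (l\text{ odd}), && \{P_l\pm1\}\times[-1,5]\ \ (l\text{ even});\\
B:&\quad\{P_l\pm2\}\times[1,3]\ \ (l\text{ even}), && \{P_l\pm1\}\times[-5,1]\ \ (l\text{ odd}).
\end{align*}
Parallel segments of different curves are thus disjoint, and the short vertical segments meet no horizontal segment of the other curve. For odd $l$, the horizontal segments of $A$ at heights $-3$ and $-1$ avoid the abscissas in $(P_l-2,P_l+2)$. For even $l<D$, those of $B$ at heights $3$ and $1$ do so. The only intersection is therefore $(P_D-1,3)$, where a vertical segment of $A$ crosses the last segment of $B$. Hence $B(y)=(10y,3)$ and $|10y-(P_D-1)|\leq1/2$.
\end{proof}

\subsection{From the Curves to the Game}

\begin{thm}\label{thm:three}
Fix $m\geq3$ and $\eta\in(0,1/10]$, and let $k=m$. There are fixed preferences $Q_1,\dots,Q_m$ for which every randomized algorithm that finds an $\eps$-PSNE on all compact convex domains with $(1-\eta)\ball\subseteq S\subseteq\ball$ makes $\Omega(\eps^{-1/12})$ queries as $\eps\to0$.
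\end{thm}
\begin{proof}
Parties $1$ and $2$ will choose the parameters of the two curves, and party $3$ will cancel a term common to their incentives. For a small constant $c>0$, put
\[
\ell=c^2D^{-5},\qquad \nu=c\ell/D=c^3D^{-6},\qquad \rho=N\ell,
\]
so that $\rho^2=4c\nu$. Let $I_1=I_2=[-\ell,\rho]$, $I_3=[-3\rho,3\rho]$, and $I_i=\{0\}$ for $i>3$. Define $\chi_1,\chi_2,\phi_1,\phi_2$ by $\phi_1(0)=\phi_2(0)=0$ and
\begin{align*}
\chi_1(\ell x)&=\nu F_{21}(x), & 2m\,\phi_1'(\ell x)&=\nu\bigl(F_{11}-\tfrac12F_{21}\bigr)(x)=\tfrac\nu2\,(-3,1)\cdot A(x),\\
\chi_2(\ell y)&=\nu F_{12}(y), & 2m\,\phi_2'(\ell y)&=\nu\bigl(F_{22}-\tfrac12F_{12}\bigr)(y)=\tfrac\nu2\,(-3,-1)\cdot B(y).
\end{align*}
Let $\beta=(1+r)/\mu^2-r/\mu>3r$ and $\kappa_0=(\beta-2r)/(2m)>4\kappa$. The hidden tracks are given by
\[
h_i(t)=b-rt-\tfrac{\kappa_0}2t^2+\phi_i(t),\qquad
\psi_1=\tfrac\mu2\chi_1(\be_3-\be_2),\qquad \psi_2=\tfrac\mu2\chi_2(\be_3-\be_1),
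\]
with $\phi_i=0$ and $\psi_i=0$ for $i\geq3$. The public tracks are defined in the same way from $A^0$ and $B^0$.

\emph{Queries.} The functions $\chi_i$ and $\phi_i'$ are $O(c)$-Lipschitz and of size $O(c\rho)$, and $\phi_i=O(\rho^2)$. By~\eqref{eq:mean}, the hidden and public tracks coincide outside the detours. During a detour, $\psi_i$ differs from $\psi_i^0$ by $O(c\ell)$, and $h_i$ differs from $h_i^0$ by $O(c\ell^2)$. For small $c$ we thus have a $(1,\ell)$-system. The point $\gamma_i(t)$ is determined by a probe at the integer nearest to $t/\ell$. By Lemma~\ref{lem:local}, each query can be answered with $O(1)$ probes.

\emph{Equilibria.} For $j\neq i$ we have $\gamma_j(t)[i]=(t-h_j(t))/\mu+\psi_j(t)[i]$. Substitute this in~\eqref{eq:E} and first ignore $\phi$ and $\psi$. The constant term is $b+b/\mu-2mr=0$. The coefficient of $t_i$ is $-2r-2m\kappa_0=-\beta$, and the coefficient of every other $t_j$ is also $-\beta$. With $s=\sum_jt_j$, we obtain
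\begin{align*}
E_1&=-\beta s+2m\phi_1'(t_1)+\tfrac12\chi_2(t_2)+O(\rho^2),\\
E_2&=-\beta s+2m\phi_2'(t_2)+\tfrac12\chi_1(t_1)+O(\rho^2),\\
E_3&=-\beta s-\tfrac12\chi_1(t_1)-\tfrac12\chi_2(t_2)+O(\rho^2).
\end{align*}
Writing $t_1=\ell x$ and $t_2=\ell y$, this gives
\begin{equation}\label{eq:diff}
E_i-E_3=\nu\bigl(F_i(x,y)+O(c)\bigr),\qquad i=1,2.
\end{equation}

Suppose $\eps\leq c^2\nu^2=c^8D^{-12}$, and apply Lemma~\ref{lem:robust} to an $\eps$-PSNE. Then $\delta=O(c\nu)$. If $t_3=3\rho$, then $s\geq\rho$ and $E_3\leq-\beta\rho/2<-\delta$, contradicting stationarity. The case $t_3=-3\rho$ is symmetric, so $|E_3|\leq\delta$. By~\eqref{eq:diff}, for small $c$ the points $x$ and $y$ are $\frac12$-stationary for $F_1$ and $F_2$. By Lemma~\ref{lem:cross}, $n_D$ is the integer nearest to $\bz_2^\top Q/\ell$.

Lemma~\ref{lem:chain} now shows that $\Omega(D)$ queries are needed. Take the largest even $D$ with $\eps\leq c^8D^{-12}$.
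\end{proof}

\section{A Nearly Tight Lower Bound for Ten Parties}
\label{sec:ten}

The preceding proof loses powers of $\eps$ for three reasons: the detours are long, the linearization needs short tracks, and the chain can be followed with far fewer probes than it has possible positions. With more parties we can avoid all three losses.

\subsection{Additive Networks}

An \emph{additive network} with parameters $1\leq L\leq N$ has nodes $1,\dots,m-2$. Node~$i$ has a state $\xi_i$ in a compact interval $J_i\subseteq[-N,N]$. Its \emph{input} is $\sum_{j\neq i}g_{ij}(\xi_j)$, where each $g_{ij}:J_j\to[-N,N]$ is $L$-Lipschitz. Some of these functions are public. The others are hidden, and have absolute value at most $L$. A state vector is a \emph{$\delta$-solution} if every $\xi_i$ is $\delta$-stationary for $\sum_{j\neq i}g_{ij}(\xi_j)-\xi_i$.

\begin{lem}\label{lem:net}
For every additive network there is a compact convex domain with $(1-\eta)\ball\subseteq S\subseteq\ball$ and the following properties. A query can be answered by reading each hidden function on one interval of length $O(L^2)$. For sufficiently small $\eps$, every $\eps$-PSNE yields, without further reading, a vector within $\delta'$ of a $\delta'$-solution, where $\delta'=O(LN\sqrt\eps)$.
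\end{lem}
\begin{proof}
Let $h$ be the solution near $0$ of the linear differential equation
\begin{equation}\label{eq:ode}
h(t)+h'(t)\Bigl(2m+\frac m\mu t\Bigr)=-\frac b\mu-t,\qquad h(0)=b .
\end{equation}
Then $h'(0)=-r$ and $h''(0)=(-1+(1+m/\mu)r)/(2m)<-2\kappa$. So near $0$ we have $|h'|\leq1$, and $h(t)+\kappa t^2$ is concave.

Let $\ell=c/N$ for a small constant $c>0$. Put $I_i=\ell J_i$ for $i\leq m-2$, $I_{m-1}=[-mc,mc]$ and $I_m=\{0\}$. For nodes $i\neq j$, let
\[
G_{ij}(t)=\ell\,g_{ij}(t/\ell),\qquad G_{m-1,j}(t)=-t,\qquad G_{i,m-1}(t)=0 .
\]
All parties use $h_j=h$, and $\gamma_m(0)=b\bc_m$. For $j\leq m-1$ define $\gamma_j$ by
\[
\gamma_j(t)[j]=h(t),\qquad \gamma_j(t)[i]=-\frac b\mu-\mu\,G_{ij}(t)\quad(i\leq m-1,\ i\neq j),
\]
and choose the last coordinate so that $\one^\top\gamma_j(t)=t$. The public tracks are obtained by setting the hidden functions to zero. All these tracks stay within $O(c)$ of their points $b\bc_j$. For small $c$ they form a $(\Lambda,\omega)$-system with $\Lambda=O(L)$ and $\omega=O(\ell L)=O(c)$. Lemma~\ref{lem:local} gives the claim about queries.

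Let $s=\sum_jt_j$. The last factor in~\eqref{eq:E} equals $2m+\frac m\mu t_i-\frac s\mu$. By~\eqref{eq:ode} we get the exact formulas
\[
E_i=\sum_{j\leq m-2,\ j\neq i}G_{ij}(t_j)-t_i-\frac{h'(t_i)}\mu s\quad(i\leq m-2),
\qquad
E_{m-1}=-\Bigl(1+\frac{h'(t_{m-1})}\mu\Bigr)s .
\]
Apply Lemma~\ref{lem:robust}, with $\delta=O(L\sqrt\eps)$. If $s>2\delta$, then $E_{m-1}<-\delta$. This forces $t_{m-1}=-mc$ and hence $s<0$, a contradiction. By symmetry, $|s|\leq2\delta$. So $(t_i/\ell)_{i\leq m-2}$ is a $(2\delta/\ell)$-solution, and each $\bz_i^\top Q/\ell$ is within $\delta/\ell$ of $t_i/\ell$.
\end{proof}

\subsection{Unbalanced Vertices of a Flow}

Identify the vertices of the $q$-dimensional hypercube with $0,\dots,2^q-1$. Its edges are the pairs $(u,u+2^j)$ for which bit $j$ of $u$ is zero, $0\leq j<q$. A \emph{flow} $f$ assigns an integer to each edge, and $\partial f(u)$ is the net outflow at $u$. Call $u$ \emph{balanced} if $u=0$ and $\partial f(u)=1$, or if $u\neq0$ and $\partial f(u)=0$. Some vertex is unbalanced, since the net outflows sum to zero.

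\begin{lem}\label{lem:flow}
A randomized algorithm that finds an unbalanced vertex of every flow with $|f|\leq80q^3$, with probability at least $2/3$, reads $\Omega(2^q)$ edges in the worst case.
\end{lem}
\begin{proof}
Let $\pi_{uw}$ be the unit flow from $u$ to $w$ along the path that corrects the bits in increasing order. For independent uniform $u,w$, each edge lies on this path with probability $2^{-q}$. Orient each two-dimensional face, and send around it an independent amount, uniform on $\{1,\dots,80q^2\}$. Call the resulting circulation $Z$. For independent uniform $u,v,w$, let
\[
f=Z+\pi_{0v}+\pi_{uw}.
\]
Each edge lies in $q-1$ faces, so $|f|\leq80q^3$. All unbalanced vertices are among $u,v,w$.

Fix a deterministic algorithm that reads at most $T$ edges. Its run on $Z+\pi_{0v}$ is independent of $(u,w)$. That run reads an edge of $\pi_{uw}$ with probability at most $T2^{-q}$, and otherwise equals the run on $f$. Hence the output on $f$ is $u$ with probability at most $(T+1)2^{-q}$, and the same holds for $w$.

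To treat $v$, let $f'=Z+\pi_{0w}+\pi_{uv}$. The difference $f-f'$ is the flow of a closed walk of length at most $4q$. Exchanging two consecutive steps in different coordinates changes its flow by a unit circulation around one face. Fewer than $8q^2$ exchanges sort the steps by coordinate. The sorted walk has zero flow, because each coordinate occurs an even number of times. Thus $f-f'$ is a signed sum of at most $8q^2$ unit face circulations. For fixed $u,v,w$, the laws of $f$ and $f'$ therefore have total variation distance at most $1/10$. By symmetry, the output on $f'$ is $v$ with probability at most $(T+1)2^{-q}$.

So the success probability on $f$ is at most $3(T+1)2^{-q}+1/10$. Averaging over the coins of a randomized algorithm proves the lemma.
\end{proof}

\subsection{Drawing the Flow as a Planar Vector Field}

Fix a flow with $|f|\leq80q^3$, and let $n=q2^q$. Let $f_j(x)=f(u,u+2^j)$ if $x\in[qu+j,qu+j+1)$ for some edge $(u,u+2^j)$, and $f_j(x)=0$ otherwise. Note that $f_j$ vanishes outside $[0,n-q2^j)$. Put $\alpha_j(x)=f_j(x)(x-\lfloor x\rfloor)$. As a map into $\R/\Z$, it is continuous and $80q^3$-Lipschitz.

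Below, $[\,\cdot\,]$ around a condition denotes its indicator. Let $\Theta(x)=-1$ for $x<0$. For an integer $u\geq0$ and $x\in[qu,q(u+1))$, let
\[
\Theta(x)=-[u=0]+\int_{qu}^x\sum_j\bigl(f_j(x')-f_j(x'-q2^j)\bigr)\,dx' .
\]
For a vertex $u$, the left limit of $\Theta$ at $q(u+1)$ is $\partial f(u)-[u=0]$. Also $\Theta=0$ on $[n,\infty)$. So $\Theta$ is discontinuous exactly at the points $q(u+1)$ with $u$ unbalanced. Define
\begin{equation}\label{eq:phase}
\theta(x,y)=
\begin{cases}
0, & y-x\leq-1,\\
(1+y-x)\,\Theta(x), & -1<y-x\leq0,\\
\sum_j[\,y-x<q2^j\,]\bigl(\alpha_j(x)-\alpha_j(y-q2^j)\bigr), & y-x>0 .
\end{cases}
\end{equation}
Let $F(x,y)$ be the unit vector at angle $5\pi/4+2\pi\theta(x,y)$. Informally, each edge is drawn as a vertical strip followed by a horizontal strip, and $F$ turns once per unit of flow when a strip is crossed. Let $\mathcal R=[-2,n+2]\times[-\frac52,n+2]$.

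\begin{lem}\label{lem:field}
The field $F$ is $O(q^4)$-Lipschitz on every vertical strip over an interval on which $\Theta$ is continuous. At every point of $\mathcal R$, its distance from the outward normal cone of $\mathcal R$ is at least $1/\sqrt2$.
\end{lem}
\begin{proof}
In the third case of~\eqref{eq:phase}, the $j$th difference vanishes on the line $y-x=q2^j$. So each summand is $O(q^3)$-Lipschitz modulo~$1$. Since $\Theta(x)\equiv\sum_j(\alpha_j(x)-\alpha_j(x-q2^j))$ modulo~$1$, the three cases agree modulo~$1$ on their common boundaries. Finally, $\Theta$ has size $O(q^4)$ and slope $O(q^3)$. This proves the first claim.

In the interior of $\mathcal R$ the normal cone is $\{0\}$. On the boundary, the third case occurs only on the left and top sides. There every summand is zero, by the support of $f_j$. Hence $\theta=0$ on the boundary, except where $x<0$ and $-1<y-x\leq0$. On that part of the left side, $\theta\in[-1,-\frac12]$, so the angle of $F$ lies in $[-3\pi/4,\pi/4]$. On that part of the bottom side, $\theta\in[-\frac12,0]$, so the angle lies in $[\pi/4,5\pi/4]$. The angle is $\pi/4$ at the lower left corner, and $5\pi/4$ on the rest of the boundary. In each case $F$ makes an angle of at least $\pi/4$ with every nonzero vector in the normal cone.
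\end{proof}

\subsection{Evaluating the Field with Eight Nodes}

\begin{lem}\label{lem:eight}
Let $m\geq10$ and let $q$ be large. Every flow with $|f|\leq80q^3$ defines an additive network with $N=2n$ and $L=q^{O(1)}$, whose intervals and public functions do not depend on $f$. On an interval of length $1$, the hidden functions are determined by the flow on $O(q)$ known edges. In every $q^{-6}$-solution, the state of the first node is within $1$ of $q(u+1)$ for an unbalanced vertex $u$.
\end{lem}
\begin{proof}
\emph{Labels.} Let $\sigma=q^{-5}$, and call $0,q,2q,4q,\dots,2^{q-1}q$ the thresholds. For $\hat x,\hat y\in\sigma\Z$ and $\hat d\in\sigma(\Z+\frac12)$, define three labels.
\begin{itemize}
\item The label of $\hat x$ is $(\hat x\bmod q,\ f_j(\hat x),\ \Theta(\hat x))$, where $j=\lfloor\hat x\rfloor\bmod q$.
\item The label of $\hat y$ is $(\hat y\bmod q,\ f_j(\hat y-q2^j))$, where $j=\lfloor\hat y\rfloor\bmod q$.
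\item The label of $\hat d$ records the number of thresholds below $\hat d$. It also records $\hat d$ itself if $\hat d$ is within $3$ of a threshold.
\end{itemize}
Over all flows there are at most $W=q^{O(1)}$ labels of each kind. We number them by integers in $\{0,\dots,W-1\}$, independently of $f$.

If $|\hat d-(\hat y-\hat x)|<1$, the three labels determine $F(\hat x,\hat y)$. Indeed, the first two give $\Theta(\hat x)$, all $\alpha_j(\hat x)$, all $\alpha_j(\hat y-q2^j)$, and $(\hat y-\hat x)\bmod q$. If $\hat d$ is within $3$ of a threshold, then $\hat d$ and this residue give $\hat y-\hat x$ exactly. Otherwise $\hat y-\hat x$ is farther than $2$ from every threshold and on the same side of it as $\hat d$. This decides the case and the indicators in~\eqref{eq:phase}.

Read the three label numbers as the digits of one integer in base $W$. We obtain a public function $\Phi$ on the integers that returns $F(\hat x,\hat y)$, and we set $\Phi=0$ on integers that never arise in this way. Extend $\Phi$ to be constant within distance $1/4$ of each integer and linear in between. Then $\|\Phi\|\leq1$.

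\emph{The network.} For $g=0,\dots,4$, the \emph{$g$-breakpoints} of the variables $x$ and $y$ are the points of $\sigma(5\Z+g)$. Those of the variable $d$ are the points of $\sigma(5\Z+g+\frac12)$. Let $\hat x,\hat y,\hat d$ denote the last $g$-breakpoints not exceeding $x,y,d$. Let $a_g(x)$, $b_g(y)$ and $c_g(d)$ be their label numbers, except within distance $\sigma/10$ of a $g$-breakpoint, where we interpolate linearly.

There are eight nodes, with states $(x,y)\in\mathcal R$, $d\in[-2n,2n]$ and $\zeta_0,\dots,\zeta_4\in[-1,W^3]$. Their inputs are
\begin{align*}
\text{node }x:&\quad y-d+\textstyle\sum_g\Phi(\zeta_g)[1], & \text{node }d:&\quad y-x,\\
\text{node }y:&\quad x+d+\textstyle\sum_g\Phi(\zeta_g)[2], & \text{node }\zeta_g:&\quad a_g(x)+Wb_g(y)+W^2c_g(d).
\end{align*}
Any further nodes have interval $\{0\}$ and zero functions. Only $a_g$ and $Wb_g$ are hidden. They have size $q^{O(1)}$, and on an interval of length $1$ they depend only on the edges at $O(1)$ vertices. All functions are $q^{O(1)}$-Lipschitz.

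\emph{Solutions.} Consider a $\delta$-solution with $\delta=q^{-6}$. The inputs of $d$ and of the $\zeta_g$ stay inside their intervals, at distance at least $1$ from the endpoints. So these states are within $\delta$ of their inputs. In particular $|d-(y-x)|\leq\delta$. The stationarity of $x$ and $y$ now shows that $\sum_g\Phi(\zeta_g)$ is within $3\delta$ of the normal cone of $\mathcal R$ at $(x,y)$.

Say that a variable \emph{spoils} $g$ if it is within $\sigma/10$ of one of its $g$-breakpoints. Each of $x,y,d$ spoils at most one index. If $x$ and $y$ both spoil an index, then $d$ is within $\sigma/5+\delta$ of $\sigma\Z$ and spoils none. So at least three indices are unspoiled. For each of them $\Phi(\zeta_g)=F(\hat x,\hat y)$, since $|\hat d-(\hat y-\hat x)|\leq10\sigma+\delta<1$.

Suppose that $\Theta$ is continuous on $[x-1,x+1]$. By Lemma~\ref{lem:field}, these three vectors are within $O(q^4\sigma)\leq0.01$ of $F(x,y)$. The other two have norm at most $1$. So $\sum_g\Phi(\zeta_g)$ is within $2.03$ of $3F(x,y)$. By Lemma~\ref{lem:field} again, its distance from the normal cone is at least $3/\sqrt2-2.03>0.09>3\delta$, a contradiction. Hence $x$ is within $1$ of a discontinuity of $\Theta$.
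\end{proof}

\begin{thm}\label{thm:ten}
Fix $m\geq10$ and $\eta\in(0,1/10]$, and let $k=m$. There are fixed preferences $Q_1,\dots,Q_m$ for which every randomized algorithm that finds an $\eps$-PSNE on all compact convex domains with $(1-\eta)\ball\subseteq S\subseteq\ball$ makes at least $\eps^{-1/2}/\log^{O(1)}(1/\eps)$ queries as $\eps\to0$.
\end{thm}
\begin{proof}
Given a flow, form the network of Lemma~\ref{lem:eight} and the domain of Lemma~\ref{lem:net}. Each query can be answered by reading $q^{O(1)}$ edges. Moreover, $\delta'=q^{O(1)}2^q\sqrt\eps$. So for a large constant $C$, the condition $\eps\leq4^{-q}q^{-C}$ ensures $\delta'\leq q^{-6}$. An $\eps$-PSNE then yields a number within $2$ of $q(u+1)$ for an unbalanced vertex $u$, and this number determines $u$. By Lemma~\ref{lem:flow}, at least $2^q/q^{O(1)}$ queries are needed. Take the largest $q$ with $\eps\leq4^{-q}q^{-C}$.
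\end{proof}

\section{Concluding Remarks}
\label{sec:end}

The existence theorem of~\cite{LLCH25} extends, under the affine rule, to any number of parties and any compact convex domain in the ball. The number of queries needed to find an approximate equilibrium depends on the number of parties. It is polylogarithmic in $1/\eps$ for two parties and polynomial from three parties on. For any fixed number of at least ten parties, it is $\eps^{-1/2}$ up to logarithmic factors in the worst case. We leave three questions open.

\paragraph{Few parties.} For $3\leq m\leq9$, the optimal exponent lies between $1/12$ and $1/2$. Is it already $1/2$ for three parties?

\paragraph{Two issues.} Our signals use a direction that changes neither a party's own utility nor the total utility. In the plane such a direction does not exist in general. Do polylogarithmically many queries suffice for $k=2$ and every fixed $m$?

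\paragraph{Smoother domains.} Our domains are close to the ball in distance, but not in curvature. Under which curvature conditions does the polylogarithmic bound extend to three or more parties?

\end{document}
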